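# A SHORT PROOF OF CONSISTENCY FOR PENALIZED PSEUDOLIKELIHOOD SELECTION AMONG FINITELY MANY MARKOV RANDOM FIELD MODELS

Claude

*Autonomous unpublished manuscript*

Ji and Seymour proved that penalized pseudolikelihood selects consistently among finitely many linear models for a finite-state, finite-range Gibbs field on $\mathbb Z^2$, with or without phase transitions. The true parameter is assumed identifiable, and the true model is the smallest candidate containing it. We give a short proof of their theorem. One pathwise inequality, valid on the whole parameter space, reduces both underfitting and overfitting to a bound for sums of bounded, conditionally centered variables. No property of the maximum pseudolikelihood estimator is needed, nor any lower bound on a Hessian or on pattern frequencies. The argument also recovers both of their error rates and, for nested sampling squares, gives almost sure consistency.

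*AMS subject classification.* Primary 62M40; secondary 62F12.

*Key words and phrases.* Gibbs random fields, model selection, pseudolikelihood, conditional centering, Hellinger distance.

## 1. Introduction

The likelihood of a Markov random field is usually intractable, while the pseudolikelihood of Besag (1974) is easy to compute. Ji and Seymour (1996) combined the pseudolikelihood with the penalty of Schwarz (1978). They showed that the resulting criterion finds the true model with probability tending to 1, in the finite-state, finite-range setting recalled in Sections 2 and 3. How much must one know about the field, and about the estimators, to reach this conclusion? We show that the Gibbs formula on a block of fixed size is enough, and that the estimators can be ignored.

The existing arguments have several stages. Ji and Seymour (1996) first show that, with high probability, every local pattern has frequency bounded away from zero. On that event they bound the Hessian of the log pseudolikelihood and obtain existence and uniqueness of its maximizer. They exclude overfitting by a moderate deviation estimate for the maximizer, and underfitting by the large deviation theorem of Comets (1992). Separate control of the gradient and the Hessian is also the usual method in later work on pseudolikelihood estimation [cf. Chatterjee (2007)]. Guyon and Yao (1999) give nonasymptotic bounds on the underfitting and overfitting events for a general class of criteria, and derive conditions for weak and strong consistency from them. Csiszár and Talata (2006) prove strong consistency of a related criterion for the neighborhood alone, and they allow the candidate neighborhoods to grow, which we do not. They avoid derivatives, but use a lower bound on pattern counts, a typicality estimate for empirical conditional probabilities, and a separate entropy argument for underfitting.

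The simplification here comes from the choice of centering. The pseudolikelihood suggests conditioning each term on all sites but one. The resulting curvature is weighted by the observed pattern counts, which must then be shown to be large. We condition instead on the exterior of the *whole block* on which the term depends. Every pattern then has conditional probability at least a fixed $\delta>0$, so the curvature bound holds for every sample. Only one random quantity remains, and for consistency a second moment bound on it suffices.

The other ingredients are known. The inequality $\log r\le 2(\sqrt r-1)$ underlies the Hellinger analysis of maximum likelihood [van de Geer (1993)]. Pathwise likelihood ratio bounds obtained by completing a square are used for order estimation by Gassiat (2002) and Gassiat and van Handel (2013), and our Lemma 1 is a random field counterpart of these. The division into sublattices is the coding method of Besag (1974). Both Ji and Seymour (1996) and Csiszár and Talata (2006) use it, together with the positivity of block conditional probabilities, to bound pattern counts. Conditional centering as a substitute for mixing also appears in Comets and Janžura (1998). What we believe to be new is the use of block centering inside the likelihood ratio bound.

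Section 2 fixes the notation, and Section 3 states the results. Section 4 presents the three lemmas on which they rest. Section 5 contains some final comments. The proofs are given in full in the Appendix.

## 2. Gibbs fields and pseudolikelihood

Let $S$ be a finite set and let $X=\{X_i,\ i\in\mathbb Z^2\}$ be an $S$-valued random field. Write $o$ for the origin and $|\cdot|$ for the maximum norm on $\mathbb Z^2$. Fix an integer $R\ge1$ and put $B=\{j:|j|\le R\}$.

The potential is built from known functions $U_1:S\to\mathbb R$ and $U_2:S\times S\to\mathbb R$, the second symmetric, and from coefficients $h$ and $\beta_j=\beta_{-j}$, where $\beta_j=0$ unless $0<|j|\le R$. A finite range in any other norm is covered by enlarging $R$. The free coefficients form the parameter $\vartheta\in\mathbb R^K$. For finite $\Lambda\subset\mathbb Z^2$, let

$$
H_\Lambda(x)=-h\sum_{i\in\Lambda}U_1(x_i)-\sum_{\{i,j\}\cap\Lambda\ne\varnothing}\beta_{j-i}U_2(x_i,x_j).
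$$

A *Gibbs measure* with parameter $\vartheta$ is a law $P_\vartheta$ of $X$ such that, for every finite $\Lambda$,

$$
P_\vartheta(X_\Lambda=x_\Lambda\mid X_{\Lambda^c}=x_{\Lambda^c})
=\frac{\exp[-H_\Lambda(x)]}{\sum_{y\in S^\Lambda}\exp[-H_\Lambda(y\oplus x_{\Lambda^c})]},
\tag{2.1}
$$

where $\oplus$ joins configurations on disjoint sets. There may be many such measures. We allow any of them, stationary or not.

An element $z$ of $S^B$ is called a *pattern*. We write $z=\xi\oplus\eta$, where $\xi\in S$ is the value at the center and $\eta$ is the rest. By (2.1), the local characteristic at any site is

$$
p_\vartheta(\xi\oplus\eta)=\frac{\exp\{\vartheta^T\phi(\xi\oplus\eta)\}}{\sum_{s\in S}\exp\{\vartheta^T\phi(s\oplus\eta)\}},
\tag{2.2}
$$

where $\phi$ is defined by $\vartheta^T\phi(z)=hU_1(z_o)+\sum_{j\in B}\beta_jU_2(z_o,z_j)$.

**DEFINITION 1.** A parameter $\theta$ is *identifiable* if $p_\vartheta=p_\theta$ implies $\vartheta=\theta$.

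The field is observed on an $n\times n$ square $\Lambda(n)$, and $\tilde X$ denotes the periodic extension of the observation. The patterns of $X$ and $\tilde X$ around the site $i$ are

$$
Y_i=(X_{i+j})_{j\in B},\qquad \tilde Y_i=(\tilde X_{i+j})_{j\in B}.
$$

They agree whenever $i+B\subseteq\Lambda(n)$, and hence at all but at most $4Rn$ sites of $\Lambda(n)$. The log pseudolikelihood is

$$
\ell_n(\vartheta)=\sum_{i\in\Lambda(n)}\log p_\vartheta(\tilde Y_i).
$$

## 3. The selection procedure and its consistency

Let $\mathbb R^K$ be partitioned into finitely many candidate models $\Theta_m$, $m\in\mathscr M$, where the closure $\overline\Theta_m$ is a linear subspace of dimension $k_m$. The criterion of Ji and Seymour is

$$
Q_m=\sup_{\vartheta\in\overline\Theta_m}\ell_n(\vartheta)-\frac{k_m}{2}\log|\Lambda(n)|
=\sup_{\vartheta\in\overline\Theta_m}\ell_n(\vartheta)-k_m\log n .
$$

The selected model $\hat m$ maximizes $Q_m$, with ties broken by any rule.

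From now on $\pi$ is the true model, $\theta\in\Theta_\pi$ is the true parameter, and $P_\theta$ is any Gibbs measure with this parameter. The underfitted and overfitted models are

$$
\mathscr M_1(\pi)=\{m:\theta\notin\overline\Theta_m\},\qquad
\mathscr M_2(\pi)=\{m:\overline\Theta_\pi\subsetneq\overline\Theta_m\}.
$$

As in Ji and Seymour (1996), the following are in force throughout.

- **(C1)** The parameter $\theta$ is identifiable.
- **(C2)** $\mathscr M=\mathscr M_1(\pi)\cup\{\pi\}\cup\mathscr M_2(\pi)$.

**REMARK.** Condition (C2) says that $\pi$ is the smallest candidate whose closure contains $\theta$. Ji and Seymour state this decomposition as part of their formulation and attribute it to the disjointness of the $\Theta_m$. We list it as a condition because disjointness alone would allow two candidates with the same closure, and so with the same value of $Q_m$.

The two kinds of error are bounded as follows.

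**PROPOSITION 1.** *For some $c>0$ and all large $n$, $P_\theta(\hat m\in\mathscr M_1(\pi))\le\exp(-cn^2)$.*

**PROPOSITION 2.** *For some $\alpha>0$, $P_\theta(\hat m\in\mathscr M_2(\pi))=O(n^{-\alpha})$.*

Proposition 2 is the rate given by Ji and Seymour, and Proposition 1 sharpens their stated bound $\exp(-n^c)$. Adding the two bounds proves their theorem.

**THEOREM 1** [Ji and Seymour (1996)]. *Under* (C1) *and* (C2), *$P_\theta(\hat m=\pi)\to1$ as $n\to\infty$.*

A few more lines give the following supplement, which is not used in proving the results above.

**THEOREM 2.** *Assume* (C1), (C2) *and $\Lambda(n)\subset\Lambda(n+1)$ for all $n$. Then, $P_\theta$-almost surely, $\hat m=\pi$ for all large $n$.*

## 4. Some properties of the pseudolikelihood ratio

We regard functions on $S^B$ as Euclidean vectors, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let

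$$
q_i(z)=P_\theta\bigl(Y_i=z\mid X_{(i+B)^c}\bigr)
$$

be given by (2.1) with $\Lambda=i+B$. This is a positive function of $z$ and of the $X_j$ with $R<|j-i|\le2R$, and up to translation it is the same function for every $i$. It takes finitely many values, so there is a constant $\delta>0$ with

$$
q_i(z)\ge\delta\qquad\text{for all } i,\ z \text{ and all configurations.}
\tag{4.1}
$$

The terms of $H_{i+B}$ that involve the center add up to $-\theta^T\phi(z)$. Therefore

$$
q_i(\xi\oplus\eta)=p_\theta(\xi\oplus\eta)\sum_{s\in S}q_i(s\oplus\eta).
\tag{4.2}
$$

Define

$$
u_\vartheta(z)=\sqrt{\frac{p_\vartheta(z)}{p_\theta(z)}}-1,\qquad
\Delta_n(z)=\frac1n\sum_{i\in\Lambda(n)}\bigl[1_{\{\tilde Y_i=z\}}-q_i(z)\bigr].
$$

The vector $u_\vartheta$ is not random, and the vector $\Delta_n$ does not depend on $\vartheta$. The main lemma separates their contributions.

**LEMMA 1.** *For every $n$, every configuration and every $\vartheta\in\mathbb R^K$,*

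$$
\ell_n(\vartheta)-\ell_n(\theta)\le\frac2\delta\|\Delta_n\|^2-\frac\delta2\,n^2\|u_\vartheta\|^2 .
$$

The first term on the right is bounded in probability, and the second is of order at least $n^2$ on an underfitted model. This is the content of the next two lemmas.

**LEMMA 2.** *There are $c,C>0$, depending only on $R$ and $|S|$, such that $P_\theta(\|\Delta_n\|^2\ge t)\le Ce^{-ct}$ for all $n\ge1$ and $t\ge0$.*

**LEMMA 3.** *Let $\rho_m=\inf\{\|u_\vartheta\|:\vartheta\in\overline\Theta_m\}$. Under* (C1), *$\rho_m>0$ for every $m\in\mathscr M_1(\pi)$.*

**REMARK.** For Theorem 1 alone, Lemma 2 can be replaced by $\sup_nE_\theta\|\Delta_n\|^2<\infty$. This follows from orthogonality, without sublattices or exponential inequalities. The details follow the proof of the propositions in the Appendix.

## 5. Concluding remarks

Lemma 1 holds on all of $\mathbb R^K$ and for all samples, including those for which the supremum in $Q_m$ is not attained. This is why no estimator has to be constructed or localized. Phase transitions cause no difficulty because $q_i$ is the same function for every Gibbs measure with parameter $\theta$, and the pattern frequencies are never required to converge.

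The constants are crude. The number of patterns and $1/\delta$ are both at least $|S|^{|B|}$, so the bounds are not meant for numerical use. We have not treated ranges that grow with $n$, for which see Csiszár and Talata (2006).

## APPENDIX

**PROOF OF LEMMA 1.** Write $u=u_\vartheta$. By (4.2), for every site $i$,

$$
\sum_zq_i(z)[1+u(z)]^2
=\sum_\eta\Bigl[\sum_sq_i(s\oplus\eta)\Bigr]\sum_\xi p_\vartheta(\xi\oplus\eta)=1 .
$$

Expand the square and use $\sum_zq_i(z)=1$ and (4.1). This gives

$$
2\langle q_i,u\rangle=-\sum_zq_i(z)u(z)^2\le-\delta\|u\|^2 .
$$

Since $\log(p_\vartheta/p_\theta)=2\log(1+u)\le2u$, it follows that

$$
\begin{aligned}
\ell_n(\vartheta)-\ell_n(\theta)
&\le2\sum_{i\in\Lambda(n)}u(\tilde Y_i)
=2n\langle\Delta_n,u\rangle+2\sum_{i\in\Lambda(n)}\langle q_i,u\rangle\\
&\le2n\langle\Delta_n,u\rangle-\delta n^2\|u\|^2 .
\end{aligned}
$$

Finally, $2n\langle\Delta_n,u\rangle\le(2/\delta)\|\Delta_n\|^2+(\delta/2)n^2\|u\|^2$. □

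**PROOF OF LEMMA 2.** We use the inequality of Hoeffding (1963) and Azuma (1967), in its standard maximal form. If $d_1,\dots,d_T$ are martingale differences with $|d_k|\le1$ and $T\le N^2$, then

$$
P\Bigl(\max_{k\le T}|d_1+\dots+d_k|\ge aN\Bigr)\le2e^{-a^2/2},\qquad a>0 .
\tag{A.1}
$$

Fix a pattern $z$. Put $D_i=1_{\{Y_i=z\}}-q_i(z)$ and $\mathscr F_i=\sigma(X_j:j\notin i+B)$. Then $|D_i|\le1$, and $D_i$ depends only on sites within distance $2R$ of $i$. Thus

$$
E_\theta(D_i\mid\mathscr F_i)=0,\qquad D_j\text{ is }\mathscr F_i\text{-measurable if }|i-j|>3R .
\tag{A.2}
$$

Divide $\Lambda(n)$ into $L=(3R+1)^2$ classes according to the residues of the coordinates modulo $3R+1$. By (A.2), the $D_i$ in one class, listed in any order, are martingale differences in their natural filtration. Apply (A.1) with $N=n$ to each class and to each of the $\nu=|S|^{|B|}$ patterns, and recall that $\tilde Y_i\ne Y_i$ for at most $4Rn$ sites. Outside an event of probability at most $2L\nu e^{-a^2/2}$, we obtain

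$$
|\Delta_n(z)|<La+4R\qquad\text{for all }z .
$$

For $a\ge1$ we have $La+4R\le2La$, so

$$
P_\theta\bigl(\|\Delta_n\|^2\ge4\nu L^2a^2\bigr)\le2L\nu e^{-a^2/2}.
$$

For $0\le a<1$ the right side exceeds 1. The lemma holds with $C=2L\nu$ and $c=1/(8\nu L^2)$. □

**PROOF OF LEMMA 3.** Let $A\vartheta$ be the vector of all log odds $\log[p_\vartheta(\xi\oplus\eta)/p_\vartheta(s\oplus\eta)]$, indexed by $(\xi,s,\eta)$. It determines $p_\vartheta$, and by (2.2) the map $A$ is linear. If $\rho_m=0$, then $p_\vartheta\to p_\theta$ along some sequence in $\overline\Theta_m$. Since $p_\theta>0$, also $A\vartheta\to A\theta$ along this sequence. The linear subspace $A\overline\Theta_m$ is closed, so $A\theta=A\vartheta'$ for some $\vartheta'\in\overline\Theta_m$. By (C1), $\theta=\vartheta'$, and hence $m\notin\mathscr M_1(\pi)$. □

**PROOF OF PROPOSITIONS 1 AND 2.** If $\hat m=m$, then $Q_m\ge Q_\pi\ge\ell_n(\theta)-k_\pi\log n$. Bounding $Q_m$ from above by Lemma 1, we find

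$$
\hat m=m\quad\Longrightarrow\quad
\frac2\delta\|\Delta_n\|^2\ \ge\ \frac\delta2\rho_m^2n^2+(k_m-k_\pi)\log n .
\tag{A.3}
$$

For $m\in\mathscr M_1(\pi)$, Lemma 3 shows that the right side is at least $bn^2$ for all large $n$. Since $\mathscr M$ is finite, one $b>0$ serves for all such $m$. For $m\in\mathscr M_2(\pi)$ we have $k_m\ge k_\pi+1$, so the right side is at least $\log n$. Lemma 2 now gives, for all large $n$,

$$
P_\theta(\hat m\in\mathscr M_1(\pi))\le Ce^{-c\delta bn^2/2},\qquad
P_\theta(\hat m\in\mathscr M_2(\pi))\le Cn^{-c\delta/2}.
$$

The factor $C$ in the first bound is absorbed by decreasing the constant in the exponent. This proves both propositions and, by (C2), Theorem 1. □

**REMARK.** Here is the proof of Theorem 1 without Lemma 2. By (A.2), $E_\theta(D_iD_j)=0$ for $|i-j|>3R$, so $E_\theta(\sum_{i\in\Lambda(n)}D_i)^2\le(6R+1)^2n^2$. Allowing for the $4Rn$ boundary sites, we get $E_\theta\Delta_n(z)^2\le(10R+1)^2$. For large $n$, the right side of (A.3) is at least $\log n$ for every $m\ne\pi$. By Markov's inequality,

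$$
P_\theta(\hat m\ne\pi)\le\frac{2\,|S|^{|B|}(10R+1)^2}{\delta\log n}\longrightarrow0 .
$$

**PROOF OF THEOREM 2.** The variables $D_i$ do not depend on $n$. For $k\ge2$, list the sites of each residue class of $\Lambda(2^k)$ in an order in which they enter the nested squares. Apply (A.1) with $N=2^k$ and $a=2\sqrt{\log k}$. Outside an event of probability at most $2L\nu k^{-2}$,

$$
|\Delta_n(z)|\le4L\sqrt{\log k}+4R\qquad\text{for all }z\text{ and all }2^{k-1}<n\le2^k .
$$

By the Borel–Cantelli lemma, $\|\Delta_n\|^2=O(\log\log n)$ almost surely. Hence, almost surely, the inequality in (A.3) fails for every $m\ne\pi$ once $n$ is large. □
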